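\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[vlined,linesnumbered,ruled]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\alg}{\textsc{SPARSONS}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathsf{D}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator*{\argmax}{argmax}

\title{The Memory--Regret Trade-off in Online Portfolio Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret of online portfolio selection depends on the learner's memory. For $N$ assets, $T$ rounds and arbitrary price relatives, the best known algorithms either store about $N$ numbers and have regret about $\sqrt{NT}$, or store at least $N^2$ numbers and have regret polylogarithmic in $T$. We show that between these extremes the optimal regret with $M$ bits is $N\sqrt{T/M}$, up to a factor $T^{o(1)}$, once $T\ge N^2M$. The upper bound is attained by a randomized Online Newton Step that sparsifies its gradients and restarts through a nearly unbiased Newton step. It is the first worst-case improvement on Soft-Bayes, by a power of $N$, that uses subquadratic memory. The lower bound holds for randomized algorithms with unlimited computation, on a market fixed in advance.
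\end{abstract}

\section{Introduction}

In online portfolio selection~\cite{cover}, a learner divides her wealth among $N$ assets on each of $T$ rounds. She competes with the best constant-rebalanced portfolio (CRP) in hindsight, and nothing is assumed about the market. Cover's Universal Portfolio has the optimal regret $O(N\ln T)$, but it keeps the whole history and is expensive to run. Most later work asks how much regret must be given up in exchange for efficiency.

One line of work keeps the dependence on $T$ logarithmic. Online Newton Step (ONS)~\cite{ons} stores an $N\times N$ matrix, but its regret grows with the largest gradient. Luo, Wei and Zheng~\cite{lwz} removed this dependence with \textsc{Ada}-BARRONS, which again stores the history. The history was then dispensed with in~\cite{bisons,dons}, the optimal regret was recovered in~\cite{vb}, and both were achieved together in~\cite{jss}. All these methods store at least order $N^2$ numbers. A second line of work stores only $O(N)$ numbers. Its best guarantee is the $O(\sqrt{NT\ln N})$ regret of Soft-Bayes~\cite{softbayes}.

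To our knowledge, the range between $N$ and $N^2$ has remained open. Sketched versions of ONS~\cite{son} fit in it, but their guarantees need bounded gradients and a favorable spectrum. Does any extra memory help in the worst case before a full matrix can be stored, and if so by how much?

We answer this question with matching bounds. Let $R^*(N,T,M)$ be the minimax expected regret with $M$ bits. Theorems~\ref{thm:upper} and~\ref{thm:lower} show that for every fixed $\epsilon>0$ and $N\operatorname{polylog}T\le M\le N^2/\operatorname{polylog}T$,
\begin{equation}\label{eq:main}
\widetilde\Omega\Big(T^{-\epsilon}\,N\sqrt{T/M}\Big)\ \le\ R^*(N,T,M)\ \le\ \widetilde O\Big(N\sqrt{T/M}+N^2\Big).
\end{equation}
The powers of $\ln T$ may depend on $\epsilon$. In particular, for fixed $1<a<2$ and $c\ge a+2$,
\[
R^*(N,N^c,N^a)=N^{1+(c-a)/2+o(1)}\qquad\text{as }N\to\infty .
\]
So multiplying the memory by $k$ divides the regret by about $\sqrt k$. The regret falls from $\sqrt{NT}$ at linear memory, where Soft-Bayes is nearly optimal in both $N$ and $T$, to $\sqrt T$ just below quadratic memory. Only then does it become polylogarithmic in $T$. Table~\ref{tab} compares the results.

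\begin{table}[t]
\centering
\caption{Worst-case regret and memory for arbitrary price relatives. Logarithmic factors are omitted from the memory column and from the last two rows.}\label{tab}
\begin{tabular}{|c|c|c|}\hline
Algorithm & Regret & Memory\\\hline
Universal Portfolio~\cite{cover}, VB-FTRL~\cite{vb} & $N\ln T$ & $NT$\\\hline
\textsc{Ada}-BARRONS~\cite{lwz} & $N^2(\ln T)^4$ & $NT$\\\hline
BISONS~\cite{bisons} & $N^2(\ln T)^2$ & $N^2$\\\hline
Two algorithms of~\cite{jss} & $N\ln T$;\ \ $N^2\ln T$ & $N^3$;\ \ $N^2$\\\hline
Soft-Bayes~\cite{softbayes} & $\sqrt{NT\ln N}$ & $N$\\\hline
\alg{} (\textbf{Theorem~\ref{thm:upper}}) & $N\sqrt{T/M}+N^2$ & $M$\\\hline
Every algorithm (\textbf{Theorem~\ref{thm:lower}}) & at least $T^{-\epsilon}N\sqrt{T/M}$ & $N\le M\ll N^2$\\\hline
\end{tabular}
\end{table}

A memory--regret trade-off is known for competing with the best single expert using sublinear memory~\cite{swxz,pr}. Lower bounds with superlinear memory are known for the sample complexity of regression~\cite{ssv,replicas} and the query complexity of optimization~\cite{mssv,blanchard}. Our lower bound is closest to two of these works. Nesting hard instances to obtain a polynomial bound follows Blanchard~\cite{blanchard}. Posterior replicas, and projections revealed only in the analysis, are used for Gaussian regression in~\cite{replicas} and are related to the pinning argument of~\cite{montanari}. Our market has a design that drifts at many time scales, and we need an exact identity under which the learner's information grows only additively.

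\subsection{Notation and Setup}

Let $T>N\ge2$, write $\ell=\ln T$, and let $\Delta_N$ be the simplex in $\R^N$. On round $t$ the learner chooses $x_t\in\Delta_N$, sees price relatives $r_t\in\R_+^N\setminus\{0\}$, and pays $f_t(x_t)$, where $f_t(x)=-\ln\ip{r_t,x}$. The regret against a CRP $u$ is $\Reg(u)=\sum_{t}(f_t(x_t)-f_t(u))$.

An \emph{$M$-bit algorithm} carries a state in $\{0,1\}^M$ from one round to the next. The portfolio $x_t$ is a function of the state, and the next state is a function of the state and $r_t$. Both functions may depend on $t,N,T$ and on random coins. As in~\cite{blanchard}, computation within a round is not restricted. We define $R^*(N,T,M)$ as the infimum over such algorithms of $\sup_{r_1,\dots,r_T}\E\max_u\Reg(u)$. The market is fixed in advance, so the best CRP does not depend on the coins.

Let $\bar\Delta_N=\{x\in\Delta_N: x_i\ge\frac1{NT}\ \forall i\}$. Replacing $u$ by $(1-\frac1T)u+\frac{1}{NT}\mathbf 1$ increases its loss by at most $-T\ln(1-\frac1T)\le2$, so for upper bounds we may assume $u\in\bar\Delta_N$. We write $H=\{\delta:\sum_i\delta_i=0\}$, $\norm v_A^2=v^\top Av$ and $\ln_+=\max\{\ln,0\}$. The Bregman divergence of $\psi$ is $D_\psi$, and $C$ is a sufficiently large absolute constant.

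\section{Sparsified Restarted Online Newton Step}\label{sec:alg}

For a portfolio $z$, the negative gradient $a=r/\ip{r,z}$ satisfies $\sum_iz_ia_i=1$. Sampling about $k$ coordinates according to the weights $z_ia_i$ therefore gives a sparse estimate of $a$ with variance of order $1/k$. After a further subsampling of the rounds, the matrix of ONS fits in $\widetilde O(Nk)$ bits.

This alone is not enough. Over $T$ rounds the sampling noise acts like an extra penalty proportional to $\frac Tk\sum_i(u_i-z_i)^2/z_i$. When $z$ is spread out and $u$ is concentrated, the penalty is $N$ times too large. We therefore work in \emph{epochs}, and discard the matrix before its noise exceeds the curvature of
\[
\psi(x)=16\Lambda\sum_{i=1}^N\big(Nx_i\ln x_i-\ln x_i\big),
\]
a mixture of entropy and log-barrier as in~\cite{bcl}. Each epoch passes a single vector to an outer mirror descent with regularizer $\psi$.

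Two difficulties remain. First, rebuilding the matrix costs $O(N\ell)$ regret per epoch. We show that every completed epoch is long or earns enough negative regret to pay this cost. Paying for restarts by negative regret goes back to~\cite{lwz,bisons}, and~\cite{jss} obtains the payment from the displacement of the iterate, as we do. Second, the vector passed on is known only to constant relative accuracy, and these errors could add up over the epochs. We make it nearly unbiased by refining it with independent sketches that had no influence on the epoch. The refinement is in the spirit of~\cite{ihs,lissa}.

\paragraph{An epoch.} An epoch has a center $z\in\bar\Delta_N$, and its rounds are numbered from $1$. Put
\[
B=\tfrac1{16}\nabla^2\psi(z)=\Lambda\operatorname{diag}\Big(\frac{1+Nz_i}{z_i^2}\Big).
\]
The learner plays $x_t=z+\delta_t$ with $\delta_t\in H$. Define
\begin{gather*}
a_t=\frac{r_t}{\ip{r_t,z}},\qquad b_t=\ip{a_t,\delta_t},\qquad g_t=\frac{a_t}{1+b_t}=-\nabla f_t(x_t),\qquad G_t=\sum_{s\le t}g_s,\\
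Q_t(\delta)=1+\norm\delta_B^2+\frac18\sum_{s\le t}\big(\ip{a_s,\delta}-b_s\big)^2 .
\end{gather*}
The algorithm stores $z$ and $G_t$. In place of $Q_t$ it keeps $L+1$ sketches, with independent coins.

\paragraph{A sketch.} We combine entry sampling~\cite{am}, leverage score sampling~\cite{ss} and merge-and-reduce~\cite{bs}. On round $t$, a sketch forms $\tilde a_t$ by keeping each nonzero entry of $a_t$ independently with probability $p_{t,i}=\min\{1,kz_ia_{t,i}\}$, and dividing it by $p_{t,i}$. The covariance of $\tilde a_t$ is diagonal and is the same for all sketches. We store the sum $V_t$ of these covariances.

The row $(\tilde a_t,-b_t)$ enters a buffer with weight $1$. Every $n=\lceil CN\ell^3\rceil$ rounds, the buffer becomes a bucket of level $0$. Two buckets of the same level are \emph{merged} into one of the next level, as follows. Let $\Sigma=\sum_jw_jv_jv_j^\top$, where $v_j$ are their rows and $w_j$ their weights. Rows with $w_jv_j^\top\Sigma^{+}v_j>4(N+1)/n$ are kept. Every other row is kept with probability $1/4$, and its weight is then multiplied by $4$. In sketch $0$ only, all the resulting weights are also divided by $1-\frac1{200\ell}$.

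Summing over the rows held by sketch $l\in\{0,\dots,L\}$, we set
\[
Q^l_t(\delta)=1+\norm\delta_B^2+\frac18\sum_sw_s\big(\ip{\tilde a_s,\delta}-b_s\big)^2-\frac{\mathbf 1\{l\ge1\}}8\norm\delta_{V_t}^2 .
\]
Let $A_t=\frac12\nabla^2Q_t$ and $A_t^0=\frac12\nabla^2Q_t^0$. Let $\Pi_tv=\argmax_{\xi\in H}\ip{v,\xi}-\frac12\norm\xi^2_{A^0_t}$, which is linear in $v$. Algorithm~\ref{alg} gives the complete method.

\begin{algorithm}[t]
\caption{SPArsified ReStarted Online Newton Step (\alg)}\label{alg}
\textbf{Input}: an integer $k\ge\ell$\\
\textbf{Initialize}: $\theta=100N\ell$,\ \ $\Lambda=CN\ell+\sqrt{T/(Nk)}$,\ \ $L=\lceil3\ell\rceil$,\ \ $z=\frac1N\mathbf 1$\\
Start an epoch with empty sketches and $G_0=0$, $V_0=0$, $\delta_1=0$.\label{line:start}\\
\For{$t=1,2,\dots$}{
Play $x_t=z+\delta_t$, observe $r_t$, and update $G_t$, $V_t$ and the sketches.\\
$\delta_{t+1}=\argmax_{\delta\in H}\ \ip{G_t,\delta}-\frac12Q^0_t(\delta)$\\
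\If{\textup{(i)} $Q_t^0(\delta_{t+1})>\theta$ \textup{ or (ii)} $V_t\not\preceq B/4000$}{
$\delta^{(0)}=\delta_{t+1}$, and $\delta^{(l)}=\delta^{(l-1)}+\Pi_t\big(G_t-\frac12\nabla Q^l_t(\delta^{(l-1)})\big)$ for $l=1,\dots,L$\label{line:refine}\\
$z\leftarrow\argmax_{x\in\bar\Delta_N}\ \ip{B\delta^{(L)},x}-D_\psi(x,z)$, and go to Line~\ref{line:start}.
}}
\end{algorithm}

\begin{theorem}\label{thm:upper}
\alg{} uses $O(Nk\ell^6)$ bits, and on every market
\[
\E\max_{u\in\Delta_N}\Reg(u)=O\big(\ell\sqrt{NT/k}+N^2\ell^2\big).
\]
Hence $R^*(N,T,M)=O(\ell^4N\sqrt{T/M}+N^2\ell^2)$ whenever $M/(N\ell^7)$ exceeds an absolute constant.
\end{theorem}

Test (i) ensures $\norm{\delta_t}_B^2\le\theta\le\Lambda/100$ for every point played. So, whatever the coins,
\begin{equation}\label{eq:box}
|\delta_{t,i}|\le z_i/10,\qquad |b_t|\le1/10,\qquad \norm{a_t}_{B^{-1}}^2\le1/\Lambda .
\end{equation}
In particular $x_t$ is a portfolio, and the regret never exceeds $T\ln(2NT)$.

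The theorem follows from three lemmas about a single epoch, proved in Section~\ref{sec:proofs}. Say that sketch $l$ \emph{succeeds} if the following hold throughout the epoch: $|Q^l_t-Q_t|\le Q_t/10$ on $\R^N$; each row has at most $Ck$ nonzero entries; each bucket has at most $n$ rows; and, if $l=0$, $Q^0_t\ge Q^0_{t-1}$. Let $\tau$ be the length of the epoch. Let $\mathcal F$ be generated by the earlier epochs and the coins of sketch $0$ in this one. It determines $\tau$ and all plays of the epoch.

\begin{lemma}\label{lem:sketch}
Given the earlier epochs, sketch $0$ succeeds with probability at least $1-T^{-10}$. Given $\mathcal F$, sketches $1,\dots,L$ are independent, each succeeds with probability at least $1-T^{-10}$, and each satisfies $\E[Q_\tau^l\mid\mathcal F]=Q_\tau$ and $0\le Q^l_\tau\le T^3Q_\tau$.
\end{lemma}

The exact Newton point, which the algorithm cannot compute, and its size are
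\[
\delta^*=\argmax_{\delta\in H}\ \ip{G_\tau,\delta}-\tfrac12Q_\tau(\delta),\qquad \kappa=\sqrt{Q_\tau(\delta^*)} .
\]
The next lemma bounds the regret of an epoch by a linear function of $u$, however far $u$ is from $z$.

\begin{lemma}\label{lem:epoch}
If sketch $0$ succeeds, then $\kappa\le2\sqrt\theta$ and for all $u\in\bar\Delta_N$,
\[
\sum_{t=1}^\tau\big(f_t(x_t)-f_t(u)\big)\le\ip{B\delta^*,u-z}-0.29\kappa^2+7N\ell .
\]
Moreover, if the epoch ends by \textup{(i)} then $\kappa^2\ge0.7\theta$, and if it ends by \textup{(ii)} then $\tau\ge k\Lambda N/16000$.
\end{lemma}

Let $\bar\delta$ be the output of Line~\ref{line:refine} when $Q^l_\tau$ is replaced by $Q_\tau$ for each sketch $l\ge1$ that failed.

\begin{lemma}\label{lem:refine}
If sketch $0$ succeeds, then $\norm{\bar\delta-\delta^*}_B\le\kappa/7$ and $\norm{\E[\bar\delta\mid\mathcal F]-\delta^*}_B\le2\kappa/T^6$.
\end{lemma}

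\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $u\in\bar\Delta_N$. For the analysis, also perform the outer update at the end of the last epoch. Consider an epoch in which all sketches succeed, so that $\delta^{(L)}=\bar\delta$. The first-order optimality of the next center $z'$ gives
\[
\ip{B\bar\delta,u-z}\le D_\psi(u,z)-D_\psi(u,z')+h(z'),\qquad h(x)=\ip{B\bar\delta,x-z}-D_\psi(x,z).
\]
If $s=\norm{x-z}_B\le\sqrt\Lambda$, then $x\le2z$ coordinatewise, and $\nabla^2\psi\succeq4B$ between $z$ and $x$. Thus $h(x)\le s\norm{\bar\delta}_B-2s^2\le\norm{\bar\delta}_B^2/8$. Since $\norm{\bar\delta}_B\le\frac87\kappa\le\sqrt\Lambda$, the function $h$ is negative at $s=\sqrt\Lambda$. It is concave and vanishes at $z$, so it stays negative for larger $s$. Hence $h(z')\le\frac8{49}\kappa^2$. By Lemma~\ref{lem:epoch}, the regret of the epoch is at most
\begin{equation}\label{eq:epoch}
D_\psi(u,z)-D_\psi(u,z')+7N\ell-\kappa^2/8+X,\qquad X=\ip{B(\delta^*-\bar\delta),u-z}.
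\end{equation}
We define $X$ by this formula whenever sketch $0$ succeeds, and set $X=0$ otherwise.

An epoch ended by (i) has $7N\ell-\kappa^2/8\le0$. There are at most $1+16000T/(k\Lambda N)$ other epochs. Also $D_\psi(u,\frac1N\mathbf 1)\le32\Lambda N\ell$. Summing~\eqref{eq:epoch} shows that if no sketch ever fails, then
\[
\Reg(u)-\sum_{\text{epochs}}X\le O\Big(\Lambda N\ell+\frac{T\ell}{k\Lambda}\Big)=O\big(\ell\sqrt{NT/k}+N^2\ell^2\big).
\]
We have $\norm{u-z}_B\le2NT\sqrt\Lambda$ and $\Lambda=O(T^2)$. So Lemma~\ref{lem:refine} gives $|X|=O(T^4)$ and $|\E[X\mid\mathcal F]|=O(T^{-2})$. The left side above is therefore always $O(T^5)$, and some sketch fails with probability $O(T^{-8})$. Taking expectations proves the regret bound.

If a row or a bucket ever exceeds its allowed size, let the algorithm play uniformly from then on. This changes the expected regret by $O(1)$. Each of the $O(\ell)$ sketches then holds $O(\ell)$ buckets of $O(N\ell^3)$ rows with $O(k)$ entries. Appendix~\ref{app:bits} shows that $O(\ell)$ bits per number suffice. This gives the memory bound, and the last claim follows by taking $k$ of order $M/(N\ell^6)$.
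\end{proof}

\paragraph{Quadratic memory.} With $O(N^2\ell)$ bits one can store $Q_t$ itself and drop test (ii). Taking $\Lambda=CN\ell$, the same proof gives regret $O(N^2\ell^2)$, which is the guarantee of~\cite{bisons}.

\section{A Matching Lower Bound}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\epsilon\in(0,1]$ and $J=\lceil(10^6\ell)^{1/\epsilon}\rceil$. If $N\le M\le N^2/J^7$, then
\[
R^*(N,T,M)\ge J^{-8}\,T^{-\epsilon}\,N\sqrt{T/M}.
\]
\end{theorem}

For fixed $\epsilon$ this is the lower bound in~\eqref{eq:main}. The choice $\epsilon=\sqrt{\ln\ell/\ell}$ makes both $J$ and $T^\epsilon$ equal to $\exp(O(\sqrt{\ln T\ln\ln T}))$. The notation for the lower bound is independent of that in Section~\ref{sec:alg}.

The market offers bets whose biases are linear measurements $y=c+\omega Ws$ of a hidden vector $(c,s)$, and the matrix $W$ performs a random walk. A learner who remembers $W$ can subtract consecutive measurements and solve for $s$. To a learner who cannot, each increment of $y$ looks like fresh noise of size about $J^{-1/2}$, and this lasts for $J$ steps. We then use $y$ as the hidden vector of another copy of the construction. After $P$ levels there are $J^P$ phases, each of which starts with uncertainty about $J^{-P/2}$ and forces constant regret per coordinate, up to factors that we track below. To obtain the dependence on $M$, we split the assets into about $N^2/M$ sectors, just large enough that their matrices do not fit in memory together.

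\paragraph{Parameters.} Let $S,n,P$ be positive integers and $D=(P+1)n$. Assume
\begin{equation}\label{eq:cond}
2SD\le N,\qquad M+Sn\le\frac{Sn^2}{448J^2P^2\ell},\qquad 4096\,Nn\ell^2(15P^2J)^{2P}\le T .
\end{equation}
The second condition implies $n\ge448J^2P^2\ell$. Set
\[
v_0=4JP^2,\quad\omega=\frac1{10P^2\sqrt{Jn}},\quad\rho=\frac1{15P^2\sqrt J},\quad\Gamma=4\sqrt\ell,\quad\lambda=\frac1{4\Gamma^2\sqrt D},\quad L=\Big\lceil\frac{Sn}{\lambda^2\rho^{2P}}\Big\rceil .
\]
Vectors and matrices have one component for each sector $b\in[S]$, written as a superscript. Products are taken sector by sector. A \emph{walk} is a sequence of matrices $W_0,\dots,W_J$ in which $W_0$ has $\mathcal N(0,v_0)$ entries and each increment has $\mathcal N(0,1)$ entries, all independent.

\paragraph{The market.} Draw standard Gaussian vectors $\xi^b\in\R^D$ and an independent uniformly random orthogonal matrix $O$. Run $\mathrm{Market}(P,A)$ with $A^b=O$ for every $b$. In a call $\mathrm{Market}(p,A)$, each $A^b$ has size $(p+1)n\times D$, and we call $y=A\xi$ its \emph{secret}.

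\begin{itemize}
\item If $p\ge1$, draw a fresh walk with components of size $pn\times n$. For $j=1,\dots,J$ in order, call $\mathrm{Market}(p-1,[\,I\ \ \omega W_j\,]A)$.
\item If $p=0$, run a \emph{phase} of $L$ rounds. In each round draw $(b,i)\in[S]\times[n]$ uniformly. Let $a\in\R^D$ be row $i$ of $\frac{\sqrt D}{2\Gamma}A^b$, with entries clipped to $[-1,1]$. Draw a sign $\varsigma$ whose mean $\bar y^b_i$ is $\lambda y^b_i$ clipped to $[-\frac12,\frac12]$. The $2D$ assets $(b,h,\pm)$ of sector $b$ have price relatives $1\pm\varsigma a_h$. All other assets have price relative $0$.
\end{itemize}
By~\eqref{eq:cond} this uses at most $N$ assets and $J^PL\le T$ rounds. On the remaining rounds, $r_t=\mathbf 1$.

\paragraph{Hidden vectors.} For a random vector $X$, side information $Z$, and a distribution $\nu$ that may depend on $Z$, write
\[
\KL(X\mid Z\,\|\,\nu)=\E\,\mathrm{KL}\big(\mathrm{Law}(X\mid Z)\,\|\,\nu\big).
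\]
Say that $y$ is \emph{$q$-hidden given $Z$} if there are means $\mu^b$ and scales $\sigma_b>0$, determined by $Z$, such that
\[
\KL\Big(y\mid Z\,\Big\|\,\bigotimes_b\mathcal N(\mu^b,\sigma_b^2I)\Big)\le\frac{qSn}P,\qquad\sum_b\E\ln_+\frac{\rho^q}{\sigma_b}\le5qS .
\]
The key lemma says that this property survives one level of the recursion.

\begin{lemma}\label{lem:step}
Let $0\le q\le P-1$ and $n\le d\le Pn$. Let $y=(c,s)$, with $c^b\in\R^d$ and $s^b\in\R^n$, be $q$-hidden given $Z$. Take a walk independent of $(y,Z)$ and put $y_j=c+\omega W_js$. Let $m_0,\dots,m_J\in\{0,1\}^M$, where $m_0$ is a function of $Z$, and $m_j$ is a function of $(Z,m_{j-1},W_j,y_j)$ and fresh randomness.

Then for each $j\in[J]$ there is $Z'$ such that $y_j$ is $(q+1)$-hidden given $Z'$. The variable $Z'$ determines $(Z,m_{j-1},W_j)$, and is generated from $(y,Z,m_{j-1},W_{j-1},W_j)$ and auxiliary randomness.
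\end{lemma}

A phase is too short to reveal a hidden secret.

\begin{lemma}\label{lem:phase}
Suppose the secret $y$ of a phase is $P$-hidden given $Z$, and the randomness of the phase is independent of $(y,Z)$. Then every function $\hat y$ of $Z$ and the outcomes $(b,i,\varsigma)$ of the phase satisfies $\E\norm{y-\hat y}^2\ge Sn\rho^{2P}e^{-10P-10}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We bound the expected regret on the random market. We may fix the learner's coins, since they are independent of the market.

The first secret is $0$-hidden given $Z=O$. The rounds of any call depend only on its matrix, its secret and fresh randomness. So Lemma~\ref{lem:step} applies, with $m_j$ the learner's state after the $j$th subcall. Apply it $P$ times along the path to a given phase. The secret of that phase is then $P$-hidden given some $Z$ that determines both its matrix $A$ and the learner's state at its start.

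\emph{From estimation to regret.} Consider a round of the phase, and let $w_b$ be the learner's total weight on sector $b$. Her return is $w_b(1+\varsigma p^b_i)$ for some $p^b_i\in[-1,1]$. The vectors $w$ and $p$ are determined by $Z$ and the earlier outcomes. Compare this with the benchmark return $(1+\varsigma\bar y^b_i)/S$. Since $\sum_bw_b\le1$, Jensen's and Pinsker's inequalities show that the expected logarithm of the benchmark exceeds hers by at least
\[
\frac{\E\norm{\bar y-p}^2}{2Sn}\ \ge\ \frac{\E\norm{\lambda y-p}^2}{4Sn}-\frac{\E\norm{\lambda y-\bar y}^2}{2Sn}.
\]
By Lemma~\ref{lem:phase}, the first term on the right is at least $\frac14\lambda^2\rho^{2P}e^{-10P-10}$.

Let $\mathcal G$ be the event that all entries of $\xi$ are at most $\Gamma$, and all entries of all phase matrices are at most $2\Gamma/\sqrt D$, in absolute value. Appendix~\ref{app:omitted} shows that $\Pr(\mathcal G^c)\le5T^{-6}$ and $\E(y^b_i)^4\le4$. On $\mathcal G$ no row is clipped and $\lambda y^b_i=\ip{a,\xi^b}/(2\Gamma D)\in[-\frac12,\frac12]$, so $\bar y=\lambda y$. By Cauchy--Schwarz, the second term on the right is at most $3T^{-3}$.

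On $\mathcal G$, the CRP with weights $u_{(b,h,\pm)}=\frac1{2SD}\big(1\pm\frac{\xi^b_h}{2\Gamma}\big)$ earns exactly the benchmark in every round of every phase. Off $\mathcal G$, the uniform portfolio on the $2SD$ assets earns $1/S$, which is at least $2/3$ of the benchmark. Summing over the $J^PL$ rounds gives
\begin{equation}\label{eq:lower}
\E\max_u\Reg(u)\ge\frac{Sn}{4e^{10}}\Big(\frac J{e^{10}}\Big)^P-1\ge\frac{Sn}{5e^{10}}\Big(\frac J{e^{10}}\Big)^P .
\end{equation}

\emph{Choice of parameters.} Let $P$ be the largest integer with $MJ^8(15\ell^2J)^{2P}\le T$. Then $P\le\ell$, and by maximality
\begin{equation}\label{eq:maximal}
\sqrt{T/M}\le J^7(15\ell^2J)^P .
\end{equation}
If $P\le0$, the claimed bound is at most $N/J$. In that case use $\lfloor N/2\rfloor$ rounds in which $r_t$ is a uniformly random basis vector, followed by $r_t=\mathbf 1$. In each random round the learner loses at least $\ln N$ in expectation, and the empirical distribution loses at most $\ln(N/2)$. The regret is at least $\lfloor N/2\rfloor\ln2\ge N/J$.

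If $P\ge1$, take $n=\lceil J^6M/N\rceil$ and $S=\lfloor N/(2D)\rfloor$. Then $2D\le8\ell J^6M/N\le N$, so $S\ge1$ and $N/(8\ell)\le Sn\le N\le M$. The second condition of~\eqref{eq:cond} holds because its right side is at least $MJ^4/(3584\ell^4)\ge2M$. The third holds because $4096Nn\ell^2\le MJ^8$. Now~\eqref{eq:lower}, \eqref{eq:maximal} and $40e^{10}\ell\le J$ give expected regret at least
\[
J^{-8}N\sqrt{T/M}\,(15e^{10}\ell^2)^{-P}.
\]
Finally, $(15e^{10}\ell^2)^P\le J^{2\epsilon P}\le T^\epsilon$.
\end{proof}

\section{Detailed Analysis}\label{sec:proofs}

\paragraph{Analysis of \alg.}
We use the following case of the matrix Freedman inequality~\cite{tropp}. Let $Y_1,Y_2,\dots$ be adapted positive semidefinite $d\times d$ matrices with $\norm{Y_s}\le R$ and $\sum_s\E_{s-1}Y_s\preceq I$. Their predictable variation is at most $RI$, so for $x\in(0,1]$,
\begin{equation}\label{eq:freedman}
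\Pr\Big(\exists t:\ \Big\|\sum_{s\le t}(Y_s-\E_{s-1}Y_s)\Big\|\ge x\Big)\le2d\,e^{-x^2/(3R)} .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:sketch}]
For $l\ge1$ we condition on $\mathcal F$, which leaves the coins of these sketches independent. Each exceptional event below has probability at most $T^{-13}$ when $C$ is large, and there are at most $4T$ of them.

\emph{Entry sampling.} Let $\zeta_s=\tilde a_s-a_s$. Then $|\zeta_{s,i}|\le1/(kz_i)$. Hence $\norm{\zeta_s}^2_{B^{-1}}\le N/\Lambda\le1/(C\ell)$, and the covariance of $\zeta_s$ is at most $B/\Lambda$. By test (ii), $V_t\preceq B/2000$ throughout the epoch. Apply~\eqref{eq:freedman} to $B^{-1/2}\zeta_s\zeta_s^\top B^{-1/2}$ with $x=1/250$. Outside an exceptional event, $\sum_s\zeta_s\zeta_s^\top\preceq B/200$. Let $Q'_t$ be $Q_t$ with each $a_s$ replaced by $\tilde a_s$ and each $b_s$ unchanged. By the triangle inequality,
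\[
\big|\sqrt{Q_t'(\delta)}-\sqrt{Q_t(\delta)}\big|\le\norm\delta_B/40\le\sqrt{Q_t(\delta)}/40 .
\]
A row has at most $k+1$ nonzero entries in expectation, and $k\ge\ell$, so a Chernoff bound controls its size.

\emph{Merging.} Condition on the inputs of a merge. Apply~\eqref{eq:freedman} to the randomly sampled rows, normalized by $\Sigma$, with $R=16(N+1)/n$ and $x=\frac1{200\ell}$. Outside an exceptional event, the new matrix lies between $(1-x)\Sigma$ and $(1+x)\Sigma$. In sketch $0$ the division by $1-x$ makes it at least $\Sigma$, which gives monotonicity. Leverage scores sum to at most $N+1$, so at most $n/4$ rows are kept surely. By a Chernoff bound, at most $3n/4$ of the other rows are kept.

A row takes part in at most $\log_2T$ merges. Merging therefore changes $Q_t'$ by a factor between $e^{-0.015}$ and $e^{0.015}$. The term involving $V_t$ is at most $Q_t/16000$. Together these bounds give $|Q^l_t-Q_t|\le Q_t/10$.

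For $l\ge1$, merging preserves expectations, and $\E Q'_\tau(\delta)=Q_\tau(\delta)+\frac18\norm\delta_{V_\tau}^2$. So $Q^l_\tau$ is unbiased. It is nonnegative because $V_\tau\preceq B$. All its weights are at most $4^{\log_2T}=T^2$, and $(\ip{\tilde a_s,\delta}-b_s)^2\le2(\ip{a_s,\delta}-b_s)^2+2\norm\delta_B^2$. This gives $Q_\tau^l\le T^3Q_\tau$.
\end{proof}

The next two proofs use three facts about $Q_t$. Write $Q_t(\delta)=\norm{(\delta,1)}^2_{\mathbf A}$ for a positive definite matrix $\mathbf A$, whose upper left block is $A_t$. Let $\norm v_{*,t}=\max\{\ip{v,\xi}:\xi\in H,\ \norm\xi_{A_t}\le1\}$. The triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{eq:tri}
\big|\sqrt{Q_t(\delta)}-\sqrt{Q_t(\delta')}\big|\le\norm{\delta-\delta'}_{A_t},\qquad\norm{\tfrac12\nabla Q_t(\delta)}_{*,t}\le\sqrt{Q_t(\delta)} .
\end{equation}
If a quadratic function $Q'$ satisfies $|Q'-Q_t|\le\eta Q_t$, then its matrix lies between $(1-\eta)\mathbf A$ and $(1+\eta)\mathbf A$. Therefore
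\begin{equation}\label{eq:grad}
\norm{\tfrac12\nabla Q'(\delta)-\tfrac12\nabla Q_t(\delta)}_{*,t}\le\eta\sqrt{Q_t(\delta)} .
\end{equation}
Finally, for $\delta\in H$ the vectors $G_\tau-\frac12\nabla Q_\tau(\delta)$ and $A_\tau(\delta^*-\delta)$ agree as linear functionals on $H$, so
\begin{equation}\label{eq:dist}
\norm{\delta-\delta^*}_{A_\tau}=\norm{G_\tau-\tfrac12\nabla Q_\tau(\delta)}_{*,\tau}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:epoch}]
\emph{The size of $\kappa$.} On $H$ we have $G_t=\frac12\nabla Q^0_t(\delta_{t+1})$. So~\eqref{eq:grad} and~\eqref{eq:dist} give $\norm{\delta_{\tau+1}-\delta^*}_{A_\tau}\le\frac1{10}\sqrt{Q_\tau(\delta_{\tau+1})}$. By~\eqref{eq:tri},
\begin{equation}\label{eq:start}
\kappa\ge0.9\sqrt{Q_\tau(\delta_{\tau+1})},\qquad\norm{\delta_{\tau+1}-\delta^*}_{A_\tau}\le\kappa/9 .
\end{equation}
Under (i) this yields $\kappa^2\ge0.81\theta/1.1\ge0.7\theta$.

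The functions $Q_\tau$ and $Q_{\tau-1}$ have the same value and gradient at $\delta_\tau$, and this value is at most $\theta/0.9$. Apply~\eqref{eq:grad} at time $\tau-1$, and use $A_\tau\succeq A_{\tau-1}\succeq B$ and~\eqref{eq:dist}. We get $\norm{\delta_\tau-\delta^*}_{A_\tau}\le\frac1{10}\sqrt{\theta/0.9}+\norm{g_\tau}_{B^{-1}}$. Then~\eqref{eq:box} and~\eqref{eq:tri} give $\kappa\le2\sqrt\theta$.

\emph{Regret against $\delta^*$.} Let $\Phi_t=\max_{\delta\in H}\ip{G_t,\delta}-\frac12Q^0_t(\delta)$, so that $\Phi_0\le0$. Since $Q^0_t\ge Q^0_{t-1}$,
\[
\Phi_t\le\Phi_{t-1}+\ip{g_t,\delta_t}+\tfrac12\norm{g_t}^2_{(A^0_{t-1})^{-1}}\le\Phi_{t-1}+\ip{g_t,\delta_t}+0.7\norm{a_t}^2_{A_{t-1}^{-1}} .
\]
We have $\det A_t/\det A_{t-1}=1+\frac18\norm{a_t}^2_{A_{t-1}^{-1}}$. By~\eqref{eq:box}, the last terms therefore sum to at most $6\ln(\det A_\tau/\det B)\le6N\ell$. Bounding $\Phi_\tau$ from below by its objective at $\delta^*$ gives
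\begin{equation}\label{eq:inner}
\sum_t\ip{g_t,\delta^*-\delta_t}\le\tfrac12Q^0_\tau(\delta^*)+6N\ell\le0.55\kappa^2+6N\ell .
\end{equation}

\emph{Regret against $u$.} For $y>0$ and $|\mu|\le\frac12$, the inequality $\ln x\le x-1$ at $x=(1-\mu)y$ gives
\[
\ln y\le(1-\mu)(y-1)-\mu-\ln(1-\mu)\le(1-\mu)(y-1)+\mu^2 .
\]
Put $d_t=\ip{a_t,\delta^*-\delta_t}$. Since $\norm{\delta^*}_B\le2\sqrt\theta$, \eqref{eq:box} gives $|d_t|\le0.3$. Take $y=\ip{g_t,u}$ and $\mu=\mu_t=(1+b_t)d_t/8$. Then
\[
f_t(x_t)-f_t(u)\le\ip{g_t-\tfrac18d_ta_t,\ u-z-\delta_t}+\mu_t^2 .
\]
By optimality of $\delta^*$, the vector $\sum_t(g_t-\frac18d_ta_t)$ agrees with $B\delta^*$ on $H$. Split $u-z-\delta_t$ as $(u-z-\delta^*)+(\delta^*-\delta_t)$ and sum over $t$. The regret is at most
\[
\ip{B\delta^*,u-z}-\Big(\norm{\delta^*}_B^2+\frac18\sum_td_t^2\Big)+\sum_t\ip{g_t,\delta^*-\delta_t}+\sum_t\mu_t^2 .
\]
The bracket equals $\kappa^2-1$, and $\sum_t\mu_t^2\le\frac{1.21}8\kappa^2\le0.16\kappa^2$. Together with~\eqref{eq:inner}, this proves the regret bound.

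\emph{Ending by \textup{(ii)}.} Choose $i$ with $(V_\tau)_{ii}>B_{ii}/4000$, and let $\sigma=\sum_tz_ia_{t,i}$. Since $(V_\tau)_{ii}\le\sigma/(kz_i^2)$, we have $\sigma\ge k\Lambda(1+Nz_i)/4000$. Suppose that $\tau<k\Lambda N/16000$, so that $z_i\tau\le\sigma/4$. Let $\xi=z_i(e_i-z)\in H$. Then $\ip{a_t,\xi}=z_ia_{t,i}-z_i$, and
\begin{gather*}
\ip{G_\tau,\xi}\ge\frac\sigma{1.1}-\frac{z_i\tau}{0.9}\ge0.6\sigma,\\
\norm\xi^2_{A_\tau}\le3\Lambda(1+Nz_i)+\frac{\sigma+z_i\tau}8\le12001\sigma .
\end{gather*}
Optimality of $\delta^*$ and~\eqref{eq:tri} give $\ip{G_\tau,\xi}\le\kappa\norm\xi_{A_\tau}$. Hence $\kappa^2\ge10^{-9}\Lambda$, which contradicts $\kappa^2\le4\theta$ when $C$ is large.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:refine}]
Condition on $\mathcal F$ and drop the subscript $\tau$. Let $\bar Q^l$ equal $Q^l$ if sketch $l$ succeeds and $Q$ otherwise. By Lemma~\ref{lem:sketch} these functions are independent, $|\bar Q^l-Q|\le Q/10$, and $|\E\bar Q^l-Q|\le T^{-7}Q$. In the iteration that uses them, the errors $\Delta_l=\delta^{(l)}-\delta^*$ satisfy
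\[
\Delta_l=(I-\Pi A)\Delta_{l-1}+\tfrac12\Pi\big(\nabla Q-\nabla\bar Q^l\big)(\delta^{(l-1)}).
\]
Because $0.9A\preceq A^0\preceq1.1A$, the map $I-\Pi A$ has norm at most $1/9$ on $(H,\norm\cdot_A)$, and $\norm{\Pi v}_A\le\frac{10}9\norm v_*$. By~\eqref{eq:tri} and~\eqref{eq:grad},
\[
\norm{\Delta_l}_A\le\tfrac19\norm{\Delta_{l-1}}_A+\tfrac19\big(\kappa+\norm{\Delta_{l-1}}_A\big).
\]
Starting from~\eqref{eq:start}, induction gives $\norm{\Delta_l}_A\le\kappa/7$ for all $l$.

The function $\bar Q^l$ is independent of $\delta^{(l-1)}$. Applying~\eqref{eq:grad} to $\E\bar Q^l$ gives $\norm{\E\Delta_l}_A\le\frac19\norm{\E\Delta_{l-1}}_A+2\kappa T^{-7}$. Thus $\norm{\E\Delta_L}_A\le(9^{-L}+3T^{-7})\kappa\le2\kappa T^{-6}$. Both claims follow from $A\succeq B$.
\end{proof}

\paragraph{Analysis of the lower bound.}
We return to the notation of Section~\ref{sec:lower}. Let $\gamma$ denote the standard Gaussian law in any dimension. Besides the chain rule for relative entropy, we use two standard facts. If $\nu$ is determined by $Z$, then
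\begin{align}
\KL(X\mid Z,Z'\,\|\,\nu)&=\KL(X\mid Z\,\|\,\nu)+I(X;Z'\mid Z),\label{eq:mono}\\
\E\,h(X,Z)&\le\KL(X\mid Z\,\|\,\nu)+\E\ln\int e^{h(x,Z)}\,\nu(dx).\label{eq:dv}
\end{align}

\begin{proof}[Proof of Lemma~\ref{lem:step}]
Replace $y^b$ by $(y^b-\mu^b)/\sigma_b$. This changes each $y_j$ by an invertible affine map determined by $(Z,W_j)$, so the assumption on $m_j$ is preserved. We undo the change at the end. Now $\KL(y\mid Z\,\|\,\gamma)\le qSn/P$, and~\eqref{eq:dv} with $h=\norm s^2/4$ gives $\E\norm s^2\le6Sn$. Define
\[
\Phi_j=\KL(s\mid Z,m_j,W_j,y_j\,\|\,\gamma),\qquad \eta=\frac{Sn}{4JP},\qquad K=\Big\lfloor\frac n{56JP\ell}\Big\rfloor .
\]
By~\eqref{eq:cond}, $K\ge n/(112JP\ell)\ge1$ and
\begin{equation}\label{eq:budget}
\frac{M+Sn}K\le\eta,\qquad14SK\ell\le\eta,\qquad\frac{Sd}{v_0}\le\eta .
\end{equation}
We prove by induction that $\Phi_j\le qSn/P+(J+3j)\eta$. For $j\le J$ this bound is at most $(q+1)Sn/P\le Sn$.

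\emph{Step 1: the start.} Given $W_j$, the map $(c,s)\mapsto(y_j,s)$ preserves volume. Since $W_j$ is centered and independent of $(y,Z)$,
\begin{equation}\label{eq:shear}
\KL\big((y_j,s)\mid Z,W_j\,\|\,\gamma\big)=\KL(y\mid Z\,\|\,\gamma)+\tfrac12\omega^2d(v_0+j)\E\norm s^2\le\frac{qSn}P+J\eta .
\end{equation}
This proves the bound on $\Phi_0$. It also shows that $I(W_j;y_j\mid Z)\le Sn$ for every $j$.

\emph{Step 2: replicas.} Fix $j\ge1$ and assume the bound on $\Phi_{j-1}$. Write
\[
W'=W_{j-1},\quad W=W_j,\quad Y=W-W',\quad F=(Z,m_{j-1},y_{j-1}),\quad v=v_0+j,\quad\beta=1-1/v .
\]
Draw $s_1,\dots,s_K$ so that $s,s_1,\dots,s_K$ are conditionally i.i.d.\ given $(F,W')$. The increment $Y$ is independent of $(F,W',s,s_1,\dots,s_K)$. Put
\[
R_k=(F,\,W,\,s_1,\,Ys_1,\,\dots,\,s_k,\,Ys_k).
\]
Given $W$ alone, $Y$ has the Gaussian law $\gamma_0$ with mean $W/v$ and independent entries of variance $\beta$. Let $\gamma_k$ be $\gamma_0$ conditioned on the linear constraints given by $Ys_1,\dots,Ys_k$, with the $s_i$ treated as fixed vectors. Let $\Psi_k=\KL(Y\mid R_k\,\|\,\gamma_k)\ge0$. Since $F$ and $W$ are independent given $W'$,
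\[
\Psi_0=I(W';F\mid W)\le I(W';F)\le Sn+M .
\]
This is the only place where the memory bound is used.

Let $U^b$ be the span of $s^b_1,\dots,s^b_k$. Let $s^b_\perp$ be the part of $s^b$ orthogonal to $U^b$, and let $\tau_b=\norm{s^b_\perp}$. For fixed $s$, the law of $Ys$ under $\gamma_k$ is
\[
\nu=\bigotimes_b\nu^b,\qquad\nu^b=\mathcal N\big(Y^b(s^b-s^b_\perp)+W^bs^b_\perp/v,\ \beta\tau_b^2I_d\big).
\]
It is determined by $(R_k,s)$. Set $\alpha_k=\KL(s\mid R_k\,\|\,\gamma)$ and $h_k=\KL(Ys\mid R_k,s\,\|\,\nu)$.

We expand $\KL((s,Y)\mid R_k\,\|\,\gamma\otimes\gamma_k)$ by the chain rule in two orders. First reveal $Y$ and then $s$. Given $(R_k,Y)$, the law of $s$ is its law given $(F,W')$, so the result is $\Psi_k+\Phi_{j-1}$. Next reveal $s$, then $Ys$, then $Y$. By exchangeability, $(R_k,s,Ys,Y)$ has the same law as $(R_{k+1},Y)$, so the result is $\alpha_k+h_k+\Psi_{k+1}$. Therefore
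\[
\alpha_k+h_k+\Psi_{k+1}=\Phi_{j-1}+\Psi_k\qquad(0\le k<K),
\]
and all terms are finite by induction on $k$. Summing over $k$ and using~\eqref{eq:budget}, we can fix $k<K$ with
\begin{equation}\label{eq:pin}
\alpha_k+h_k\le\Phi_{j-1}+\eta .
\end{equation}

\emph{Step 3: the size of $s_\perp$.} By~\eqref{eq:mono}, $\alpha_k\le\Phi_{j-1}\le Sn$. In particular $\tau_b>0$ almost surely. Under $\gamma$ the $\tau_b^2$ are independent $\chi^2_{n-k}$ variables, and $k\le n/2$. For $1\le t<r/2$ we have $\E(\chi^2_r)^{-t}\le(r-2t)^{-t}$. Taking $t=n/8$ shows that $\exp(\frac n4\ln_+\frac{\sqrt n}{\tau_b})$ has mean at most $1+4^{n/8}\le e^{n/4}$ under $\gamma$. So~\eqref{eq:dv} gives
\begin{equation}\label{eq:scale}
\sum_b\E\ln_+\frac{\sqrt n}{\tau_b}\le5S .
\end{equation}
Put $\chi_b=\ln_+\frac{\sqrt n}{\tau_b}+\ln_+\frac{\norm{s^b}}{\sqrt n}$. Since $\ln_+x\le x^2/2$ and $\E\norm s^2\le6Sn$, we have $\sum_b\E\chi_b\le8S$.

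\emph{Step 4: the information in $Ys$.} The pair $(R_k,Ys)$ determines $(Z,m_{j-1},W_j,y_j)$. So for any law $\hat\nu$ determined by $R_k$, \eqref{eq:mono} and the chain rule give
\begin{equation}\label{eq:mix}
\Phi_j\le\KL(s\mid R_k,Ys\,\|\,\gamma)\le\KL\big((s,Ys)\mid R_k\,\|\,\gamma\otimes\hat\nu\big)=\alpha_k+h_k+\E\ln\frac{\nu(Ys)}{\hat\nu(Ys)},
\end{equation}
where laws are identified with their densities. We take $\hat\nu$ to be a product over sectors. Fix a sector and drop the index $b$.

Let $e_1,\dots,e_k$ be the Gram--Schmidt basis of $U$. For $w=(w_0,\dots,w_k)\in\mathbb Z^{k+1}$, put $\hat\tau=e^{w_0/d}$ and $\hat s=\frac{\hat\tau}d\sum_{i\ge1}w_ie_i$. Define
\[
\hat\nu=\sum_w\pi(w)\,\mathcal N(Y\hat s,\hat\tau^2I_d),\qquad\pi(w)\propto\prod_i(1+|w_i|)^{-2}.
\]
This mixture is determined by $R_k$, because $\hat s\in U$. We bound it from below by one term. Choose $w_0=\lceil d\ln\tau\rceil$, and for $i\ge1$ let $w_i$ be $d\ip{s,e_i}/\hat\tau$ rounded toward zero. Then
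\[
\tau\le\hat\tau\le\tau e^{1/d},\qquad\norm{s-\hat s}^2\le\hat\tau^2(1+1/d),\qquad 1+|w_i|\le2d^2e^\chi\ \text{ for all }i .
\]
The normalizing sum of $\pi$ is at most $3^{k+1}$, so $\ln\frac1{\pi(w)}\le K(\ln12+4\ln d+2\chi)$. Using $Y-W/v=\beta Y-W'/v$, we obtain
\[
\ln\frac{\nu(Ys)}{\hat\nu(Ys)}\le\ln\frac1{\pi(w)}+\frac d2\ln\frac{\hat\tau^2}{\beta\tau^2}+\frac{\norm{Y(s-\hat s)}^2}{2\hat\tau^2}-\frac{\norm{(\beta Y-W'/v)s_\perp}^2}{2\beta\tau^2}.
\]
The matrix $Y$ is standard Gaussian and independent of $W'$, $s$ and the replicas. So the third term has mean at most $(d+1)/2$, and the subtracted term has mean at least $\beta d/2$. The last three terms together have mean at most
\[
\frac32+\frac d2\Big(\ln\frac1\beta+1-\beta\Big)\le\frac32+\frac d{v_0}.
\]
Sum over the sectors, using $\sum_b\E\chi_b\le8S$, $\ln d\le\ell$, $\ell\ge2$ and~\eqref{eq:budget}. The last term of~\eqref{eq:mix} is at most $SK(20+4\ell)+Sd/v_0\le2\eta$. With~\eqref{eq:pin} this gives $\Phi_j\le\Phi_{j-1}+3\eta$, which completes the induction.

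\emph{Step 5: the new side information.} Take $Z'=(R_k,s)$. We have $y_j=y_{j-1}+\omega Ys$, and $Z'$ determines $y_{j-1}$. Undo the normalization. Given $Z'$, the divergence of $y_j$ from a product of Gaussians with scales $\sigma_b'=\sigma_b\omega\sqrt\beta\,\tau_b$ equals $h_k$. By~\eqref{eq:pin} this is at most $(q+1)Sn/P$. Since $\beta\ge\frac12$, we have $\sigma_b'\ge\sigma_b\rho\tau_b/\sqrt n$. So~\eqref{eq:scale} gives $\sum_b\E\ln_+(\rho^{q+1}/\sigma_b')\le5(q+1)S$.
\end{proof}

The proof of Lemma~\ref{lem:phase} is a short entropy calculation, given in Appendix~\ref{app:omitted}.

\section{Conclusions and Open Problems}

Between linear and quadratic memory, and for $T\ge N^2M$, the optimal regret of online portfolio selection is $N\sqrt{T/M}$ up to a factor $T^{o(1)}$. Three questions remain. Replacing the additive $N^2$ in Theorem~\ref{thm:upper} by $N$ would extend the characterization to all $T\ge M$. Removing the factor $T^{-\epsilon}$ from Theorem~\ref{thm:lower} would make it tight up to logarithms. Finally, our algorithm relies on unbiased sampling, and we do not know whether a deterministic algorithm can attain the same trade-off.

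\appendix
\section{Finite Precision}\label{app:bits}

Between rounds, \alg{} stores $z$, $G_t$, $V_t$, the weighted rows and some counters. The point $\delta_{t+1}$ is recomputed from them. Each weight is described exactly by two integer exponents. All other stored numbers are $T^{O(1)}$, because $a_{t,i}\le NT$. Round them to precision $\varrho=T^{-c}$, for a large constant $c$, as follows.

Round each row, and each increment of $V_t$, once when it is inserted. Since $Q_t(\delta)\ge1+\norm\delta^2$, this adds a relative error of $\varrho T^{O(1)}$ to the accuracy and to the mean of each sketch. The proofs of Lemmas~\ref{lem:sketch}--\ref{lem:refine} leave room for this error. Monotonicity of sketch $0$ is unaffected, since merges act on the rounded rows.

Round each $g_t$ before adding it to $G_t$, and define $\delta^*$ with the rounded sum. The proof of Lemma~\ref{lem:epoch} then applies to the rounded vectors. Its bound on $f_t(x_t)-f_t(u)$ increases by at most $\varrho\norm{u-x_t}_1\le2\varrho$.

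Round each new center to a nearby grid point of $\bar\Delta_N$. On this set $D_\psi(u,\cdot)$ is $T^{O(1)}$-Lipschitz, so~\eqref{eq:epoch} changes by $\varrho T^{O(1)}$. Altogether the regret bound changes by $O(1)$, and each number occupies $O(\ell)$ bits.

\section{Omitted Proofs}\label{app:omitted}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Let $\eta=\rho^P$. Reveal also $\tilde y=y+\eta\zeta$, where $\zeta$ is an independent standard Gaussian vector. Let $\nu$ be the posterior of $y$ given $\tilde y$ under the reference prior $\bigotimes_b\mathcal N(\mu^b,\sigma_b^2I)$. It is a product of Gaussians whose scales satisfy $\tilde\sigma_b^{-2}=\sigma_b^{-2}+\eta^{-2}$. The chain rule for the pair $(y,\tilde y)$ gives $\KL(y\mid Z,\tilde y\,\|\,\nu)\le Sn$.

The relative entropy between two signs with means $p,p'\in[-\frac12,\frac12]$ is at most $\frac43(p-p')^2$. Compare each outcome with the outcome generated from $\tilde y$ in place of $y$. This shows that, given $Z$, $\tilde y$ and the earlier outcomes, it carries at most $\frac43\lambda^2\eta^2$ information about $y$. The whole phase therefore carries at most $3Sn$. By~\eqref{eq:mono}, the divergence from $\nu$ given $Z$, $\tilde y$ and all the outcomes is at most $4Sn$.

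Let $\varrho=\eta e^{-5P-5}$ and $h=-\norm{y-\hat y}^2/(2\varrho^2)$. Bounding the density of $\nu$ by its maximum gives $\int e^hd\nu\le\prod_b(\varrho/\tilde\sigma_b)^n$. Also $\ln(\eta/\tilde\sigma_b)\le\ln\sqrt2+\ln_+(\eta/\sigma_b)$. So~\eqref{eq:dv} yields
\[
-\frac{\E\norm{y-\hat y}^2}{2\varrho^2}\le4Sn+Sn\big(-5P-5+\ln\sqrt2+5P\big)\le-\frac{Sn}2 .\qedhere
\]
\end{proof}

\paragraph{The event $\mathcal G$.}
Each row of a phase matrix has the form $w^\top O$, where $w$ is independent of $O$. The vector $w$ is obtained from a basis vector by $P$ maps $w\mapsto(w,\omega W^\top w)$ with independent matrices $W$. Hence $\norm w^2=\prod_{p=1}^P(1+c_pX_p/n)$, where the $X_p$ are independent $\chi^2_n$ variables and $c_p\le2v_0\omega^2n=0.08/P^2$. It follows that $\E(y^b_i)^4=3\E\norm w^4\le3e^{0.24}\le4$.

If every $X_p\le4n$, then $\norm w\le2$. Each $X_p$ exceeds $4n$ with probability at most $e^{-0.8n}\le T^{-8}$. A coordinate of a uniform unit vector in $\R^D$ exceeds $\Gamma/\sqrt D$ in absolute value with probability at most $2e^{-\Gamma^2/2}=2T^{-8}$. The same bound holds for a standard Gaussian exceeding $\Gamma$. There are $J^PSn\le T$ rows, and $P$, $D$ and $SD$ are at most $T$. A union bound gives $\Pr(\mathcal G^c)\le5T^{-6}$.

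\end{document}
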